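# Noise thresholds for LP inference in stable higher-order graphical models of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAP inference under bit-flipping noise in binary undirected graphical models of maximum degree $\Delta$. We assume that the ground truth is stable: without noise, it is optimal for the clique LP with a margin measured by an integer $\kappa\ge1$. We determine how much noise a linear programming relaxation of polynomial size can tolerate simultaneously for all stable potentials. For first-order models, the threshold is an explicit algebraic number $p_\kappa(\Delta)=\Theta(\Delta^{-\kappa-1})$. Below this number, in models of every order, the LP recovers the ground truth whenever the MAP estimator does. For solving the MAP problem in higher-order models, the threshold drops to $(1+o(1))/(e\Delta^{2\kappa+1})$ as $\Delta\to\infty$. Above these thresholds, inference is NP-hard under randomized reductions and sharp LP relaxations need superpolynomial size. The size bounds and the higher-order hardness result allow the potentials to depend on the noise.

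## 1 Introduction

Linear programming (LP) relaxations of maximum a posteriori (MAP) inference are often exact on noisy data, although the problem is NP-hard. Khajavirad and Wang [14] observed this for higher-order models in image restoration and decoding. Their sufficient conditions for exactness, such as the running intersection property, concern the graph alone and do not hold in these applications. In this paper, we find the noise levels at which exactness holds on every graph of bounded degree, and we show that these levels depend on the order of the model.

**Inference in binary UGMs.** Let $G=(V,E)$ be a graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\ge3$. A binary undirected graphical model (UGM) assigns a potential $\phi_C:\{0,1\}^C\to\mathbb R_{\ge0}$ to each maximal clique $C$. Its *order* is the largest clique size minus one. A labeling is *feasible* if no potential vanishes on it.

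The ground truth is a feasible labeling $x^*$. Each node is *corrupted* independently with probability $p\le1/2$. We write $N$ for the set of corrupted nodes and $y$ for $x^*$ with these nodes flipped. Given $\alpha>0$, and writing $d$ for Hamming distance, the problem is
$$\max_{x\in\{0,1\}^V}\ \sum_C\log\phi_C(x_C)-\alpha\,d(x,y).\tag{MAP}$$

The *clique LP* of [14] replaces $x$ by one distribution on each maximal clique. These distributions agree on intersections and avoid assignments of potential zero. We call a relaxation *sharp* if it has the same optimal value as (MAP). It *returns* $x$ if all of its optimal solutions have node marginals $x$. It *solves* an instance if it is sharp and returns the MAP labeling whenever that labeling is unique.

**Stable instances.** With arbitrary potentials, (MAP) is hard even for $p=0$, so an assumption is needed. For an integer $\kappa\ge1$, call an instance *$\kappa$-stable* if $x^*$ is optimal for the clique LP after $y$ is replaced by $x^*$ and $\alpha$ by
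$$\alpha_0=\frac{\kappa-1}{\kappa+1}\,\alpha .$$
If $x^*$ maximizes every potential, as it does in decoding, then the instance is $1$-stable.

**Literature review.** Lang, Reddy, Sontag and Vijayaraghavan [16] prove approximate LP recovery for noisy versions of stable Potts models. For the LP decoder of [9], correction of a constant noise rate is known under expansion [8] or large girth [2]. Limits on tightening that decoder are proved in [4, 11]. Kovalev and Pryadko [15] analyze minimum-weight decoding by counting connected sets with many errors. The extremal form of that percolation problem is parking on a regular tree, whose transition was located for the binary tree by Aldous, Contat, Curien and Hénard [1].

**Our contributions.** For an integer $j\ge1$, define $p_j(\Delta)$ by
$$\frac{p_j}{1-p_j}=\max_{t>b}\ \frac{t-b}{t^{j+1}(jt+b-j-1)},\qquad b=\Delta-1.\tag{1}$$
For fixed $j$ we have $p_j(\Delta)=\Theta(\Delta^{-j-1})$. For example, $p_1(3)=1/28$ and $p_1(\Delta)\sim0.0901\ldots\cdot\Delta^{-2}$.

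We apply the clique relaxation to all connected sets of $O(\log n)$ nodes, which gives an LP of polynomial size. The following guarantees hold with probability $1-O(1/n)$, simultaneously for all $\kappa$-stable instances on $G$.

1. **Recovery in every order.** For $p<p_\kappa(\Delta)$, the LP returns $x^*$ whenever $x^*$ is the unique MAP labeling. This is the case if all other feasible labelings are at distance $\omega(\log n)$ from $x^*$. For $p>p_\kappa(\Delta)$, the MAP estimator itself can fail at polynomial distance (Theorems 1 and 3).
2. **First-order models.** The LP solves (MAP) for $p<p_\kappa(\Delta)$, and the problem is hard for $p>p_\kappa(\Delta)$ (Theorems 1 and 3).
3. **Higher-order models.** Let $\delta>0$ and let $\Delta$ be large. The LP solves (MAP) in every order for $p\le(1-\delta)/(e\Delta^{2\kappa+1})$. The problem is hard, already in order two, for $p\ge(1+\delta)/(e\Delta^{2\kappa+1})$ (Theorems 2 and 4).

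Here "hard" means both NP-hardness and an unconditional lower bound on the size of every LP relaxation. Higher-order potentials thus create a range of noise in which all MAP labelings differ from the truth only on components of logarithmic size, and yet exact inference is intractable.

The first-order NP-hardness result holds for potentials fixed before the noise is drawn. The other lower bounds choose the potentials afterwards, as the guarantees also permit. We do not determine the higher-order threshold for potentials fixed in advance.

**Organization.** Section 2 defines the relaxation and gives deterministic conditions for its sharpness. Section 3 determines the thresholds. Sections 4 and 5 treat image restoration and decoding.

## 2 Linear programming relaxations

Connectivity and components of a node set refer to the subgraph that it induces. Two sets *touch* if they intersect or are joined by an edge. We use the standard fact that at most $(e\Delta)^{j-1}$ connected sets of $j$ nodes contain a given node [6].

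### 2.1 The connected-set relaxation

For $k\ge\Delta+1$, let $\mathcal F_k$ be the span of the indicators $\mathbf 1[x_S=a]$, where $S$ is connected and $|S|\le k$. A feasible point of $\mathrm{LP}_k$ is a linear functional $\mathbb L$ on $\mathcal F_k$ such that
$$\mathbb L1=1,\qquad \mathbb L\,\mathbf 1[x_S=a]\ge0\ \text{ for all such }S,a,\qquad \mathbb L\,\mathbf 1[x_C=a]=0\ \text{ if }\phi_C(a)=0 .$$
Its objective is $\mathbb L$ applied to the objective of (MAP), with the forbidden assignments omitted. In terms of monomials, these constraints are the RLT inequalities [18] of the sets $S$. There are at most $n(2e\Delta)^k$ inequalities, which is polynomial for $k=O(\log n)$.

Call a function *local* if it is computed by a decision tree whose queries, on each root-to-leaf path, lie in a connected set of at most $k$ nodes. By summing over leaves, we see that a local function $f$ belongs to $\mathcal F_k$ and that
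$$f\ge0\ \Longrightarrow\ \mathbb Lf\ge0 .\tag{2}$$

We describe a labeling by $z=x\oplus x^*$, or by its support $Z$. Define
$$w_j(T)=j\,|T\cap N|-|T\setminus N|,\qquad w=w_\kappa .$$

**Lemma 1.** *For a $\kappa$-stable instance, the objectives of (MAP) and $\mathrm{LP}_k$ are given, up to a positive factor and an additive constant, by a function*
$$F(Z)=w(Z)-\sum_C\theta_C(Z\cap C),\qquad\theta_C\ge0,\quad\theta_C(\emptyset)=0,\tag{3}$$
*which is negative on infeasible labelings. Conversely, every function of the form (3) is the objective of a $\kappa$-stable instance with $x^*=0$, up to an additive constant.*

*Proof.* Apply LP duality to the noiseless clique LP. It expresses the loss of $x$ relative to $x^*$ as $\sum_{C,a}\lambda_{C,a}\mathbf 1[x_C=a]$, where $\lambda_{C,a}\ge0$ whenever $\phi_C(a)>0$. Evaluating at $x^*$ gives $\lambda_{C,x_C^*}=0$ for all $C$.

Up to a constant, passing to the noisy objective adds
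$$(\alpha+\alpha_0)|Z\cap N|-(\alpha-\alpha_0)|Z\setminus N|=(\alpha-\alpha_0)\,w(Z).$$
Divide by $\alpha-\alpha_0$, and set $\theta_C=\kappa n+1$ on forbidden assignments. The latter change affects no feasible labeling and no feasible $\mathbb L$.

For the converse, take $\alpha=(\kappa+1)/2$ and $\sum_C\log\phi_C=\frac{\kappa-1}2|Z|-\sum_C\theta_C$. ∎

A clique meets at most one component of $Z$. Hence $F$ is additive over components.

### 2.2 The parking identity

For the rest of this section, fix $N$ and a $\kappa$-stable instance. Assume that, for some $0<\epsilon\le1$ and $K\ge\Delta+1$,
$$w(T)\le\epsilon\,(K-|T|)\quad\text{for every connected }T.\tag{H}$$
Assume also that $k\ge36\kappa^2(\Delta+1)K/\epsilon^3$.

A nonempty connected set $S$ is *heavy* if $w(S)\ge0$. By (H), heavy sets have at most $K$ nodes. A binary solution improves when we delete a component that is not heavy. Such a component may be very large, so we need a local expression for its cost. We obtain one from the rotor-router process (see [13]).

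Given $Z$ and $D\subseteq N$, place $\kappa$ tokens on each node of $D\cap Z$. Corrupted nodes have capacity zero and all other nodes have capacity one. A node that exceeds its capacity and has a neighbor in $Z$ may *fire*, sending one token to such a neighbor. Successive firings of a node run cyclically through its neighbors in $Z$, in a fixed order. A sequence of firings is *fair* if every node that is able to fire eventually does so. Let $X_D$ be the set of nodes that hold a token at some time.

**Lemma 2.** *The set $X_D$ is the same for all fair sequences and is increasing in $D$. Every component $Y$ of $X_D$ meets $D$ and satisfies*
$$|Y\setminus N|\le\kappa|Y\cap D|,\tag{4}$$
*with equality unless $Y$ is a component of $Z$. The set $X_D$ can be found by querying only $D$, $X_D$, and the neighbors of $X_D$.*

*Proof.* The first assertion is the usual abelian property. Let $\tau$ be any sequence for $D$, and let $\sigma$ be a fair sequence for some $D'\supseteq D$. Suppose that some node fires more often in $\tau$ than in all of $\sigma$, and consider the first such firing, at a node $v$. Just before it, no node has fired more often than it does in $\sigma$. Hence $v$ receives at least as many tokens in $\sigma$ and sends out the same number. It therefore remains able to fire in $\sigma$, contradicting fairness. So every node visited in $\tau$ is visited in $\sigma$.

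Tokens stay in the component $Y$ in which they start, and a visited node outside $N$ keeps a token forever. This proves that $Y$ meets $D$ and satisfies (4). If (4) is strict, then at all times some node of $Y$ exceeds its capacity. Either that node is isolated in $Z$, or some node of $Y$ fires infinitely often. In the second case, so do all its neighbors in $Z$, and hence its whole component. In both cases $Y$ is a component of $Z$.

The last assertion follows by simulating the process. ∎

The next lemma shows that $X_N$ can be computed locally.

**Lemma 3.** *Let $A$ be connected with $|A|\le K$. There is a decision tree that finds $Z\cap A$, the components of $X_N$ meeting $A$, and their neighbors in $Z$. On each path, its queries lie in a connected set that contains $A$ and has at most $k/2$ nodes.*

*Proof.* Query $A$ and start with $D=\emptyset$. Call a connected set $T$ *live* if

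- $T$ meets both $A$ and $N\setminus D$;
- $T$ contains every component of $X_D$ that it meets;
- $|T\setminus(N\cup X_D)|\le\kappa\,|(T\cap N)\setminus D|$.

While a live set $T$ exists, add $T\cap N$ to $D$, find the new $X_D$, and query its neighbors.

We first prove correctness. At termination, let $Y$ be a component of $X_N$ meeting $A$. It contains every component of $X_D$ that it meets. If one of these is a component of $Z$, then it equals $Y$. Otherwise they all satisfy (4) with equality. Subtracting these equalities from (4) for $Y$ and $N$ gives
$$|Y\setminus(N\cup X_D)|\le\kappa\,|(Y\cap N)\setminus D| .$$
Since $Y$ is not live, $Y\cap N\subseteq D$, and the inequality then gives $Y\subseteq X_D$. Thus $X_D$ and $X_N$ have the same components meeting $A$.

We next bound the final set $D$. Let $T_1,\dots,T_m$ be the chosen sets, let $D_i$ be the value of $D$ after step $i$, and put $B_i=D_i\setminus D_{i-1}$. Let $\eta=\epsilon/(2\kappa)$. Start with $W=\emptyset$ and examine $i=m,\dots,1$ in this reverse order. Add $T_i$ to $W$ if $|B_i\cap W|\le\eta|B_i|$.

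When $T_i$ is examined, each component of $X_{D_{i-1}}$ is contained in $W$ or disjoint from it. This follows from monotonicity of $X_D$ and the second condition on the later live sets. Hence $T_i\setminus W$ meets $X_{D_{i-1}}$ in whole components. By (4), the uncorrupted nodes of these components are offset by their nodes in $D_{i-1}$. The set $T_i$ has at most $\kappa|B_i|$ other uncorrupted nodes. So, if $T_i$ is added,
$$w(T_i\setminus W)\ge\kappa|B_i\setminus W|-\kappa|B_i|\ge-\kappa\eta|B_i| .$$

The sets $B_i$ are disjoint, so at the end $w(W)\ge-\epsilon|W|/2$. Applying (H) to the connected set $W\cup A$ gives $|W|\le4K/\epsilon$. Moreover, $W$ contains at least an $\eta$ fraction of every $B_i$. Therefore $|D|\le8\kappa K/\epsilon^2$.

Finally, the set $A\cup X_D\cup\bigcup_iT_i$ is connected and has at most $|A|+2\kappa|D|$ uncorrupted nodes. By (H), it has at most $18\kappa^2K/\epsilon^3$ nodes. Every query lies in this set or is adjacent to it. ∎

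For a heavy set $S$, let $I_S$ indicate that $S$ is a component of $Z$. Let $J_v$ indicate that $v\in Z\setminus X_N$.

**Proposition 1.** *The functions $I_S$ and $J_v$ are local, and every feasible $\mathbb L$ satisfies*
$$\mathbb LF\le\sum_{S\ \mathrm{heavy}}F(S)\,\mathbb LI_S-\sum_v\mathbb LJ_v.\tag{5}$$
*If $\mathbb LJ_v=0$ for all $v$, then $\mathbb Lz_v=\sum_{S\ni v}\mathbb LI_S$ for all $v$.*

*Proof.* Let $S$ be a component of $Z$. If $S\subseteq X_N$, then $S$ is heavy by (4). Otherwise all components of $X_N$ inside $S$ have weight zero, and $w(S)=-|S\setminus X_N|<0$. Hence
$$w(Z)=\sum_Sw(S)I_S-\sum_vJ_v .$$
It also follows that the heavy components of $Z$ are exactly the components of $X_N$ with no outside neighbor in $Z$. The tree of Lemma 3 therefore determines $J_v$ for $v\in A$, and $I_S$ for all heavy $S$ meeting $A$.

Taking $A=C$, we see that the nonnegative function $\theta_C(Z\cap C)-\sum_S\theta_C(S\cap C)I_S$ is local. Together with the identity and (2), this proves (5).

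For the last assertion, take $A=\{v\}$. The function $z_v-\sum_{S\ni v}I_S$ is a sum of leaf indicators. At each of these leaves, the tree has queried a node $u$ known to lie in $Z\setminus X_N$: either $v$ itself, or a neighbor of its component of $X_N$. The difference between $J_u$ and the leaf indicator is nonnegative. It is also local, since it uses two connected sets of size at most $k/2$ that both contain $u$. Hence $\mathbb L$ vanishes on the leaf indicator. ∎

### 2.3 Conditions for sharpness

**Proposition 2.** *Under (H), every component of a maximizer of $F$ has at most $K$ nodes. If $x^*$ is the unique MAP labeling, then $\mathrm{LP}_k$ returns it. In particular, this holds if every other feasible labeling is at distance more than $K$ from $x^*$.*

*Proof.* By additivity, a component $S$ of a maximizer has $F(S)\ge0$. It is therefore heavy, and flipping $S$ alone gives a feasible labeling. This proves the first assertion, and shows that the distance condition makes $\emptyset$ the unique maximizer.

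If $\emptyset$ is the unique maximizer, then all coefficients in (5) are negative. An optimal $\mathbb L$ has $\mathbb LF\ge0$, so it vanishes on every $I_S$ and $J_v$. By Proposition 1, it vanishes on every $z_v$. ∎

For first-order models, (H) suffices even when the MAP labeling is not $x^*$. The proof is a persistency argument in the spirit of [12].

**Proposition 3.** *Under (H), $\mathrm{LP}_k$ solves every $\kappa$-stable first-order instance.*

*Proof.* Write each edge penalty as $az_u+a'z_v+cz_uz_v$, where $a,a'\ge0$. Let $F'$ be obtained from $F$ by deleting all products with $c>0$. Then $F'$ has the form (3), and its products have nonnegative coefficients. Let $A$ be an inclusion-maximal maximizer of $F'$. Its components are heavy.

The inequality $F'(Z)+F'(A)\le F'(Z\cap A)+F'(Z\cup A)$ holds term by term, so it holds under $\mathbb L$. Put $\mu_v=1$ for $v\in A$ and $\mu_v=\mathbb Lz_v$ otherwise. Let $A_U=\{v:\mu_v\ge U\}$, with $U$ uniform in $(0,1]$. A product of two indicators with means $\mu_u,\mu_v$ has mean at most $\min(\mu_u,\mu_v)$. Hence
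$$\mathbb LF'(Z\cup A)\le\mathbb EF'(A_U)\le F'(A).$$
By maximality of $A$, the last inequality is strict unless $\mathbb Lz_v=0$ for all $v\notin A$. The deleted penalties are increasing in $Z$, so $\mathbb LF(Z)\le\mathbb LF(Z\cap A)$, with the same strictness.

On each component of $A$, the functional $\mathbb L$ is a probability distribution. Sample these distributions independently to obtain $\mathbf Z\subseteq A$. Then $\mathbb LF(Z\cap A)=\mathbb EF(\mathbf Z)\le\max F$. If $\mathbb L$ is optimal, then $\mathbf Z$ is almost surely a maximizer and has the same node marginals as $\mathbb L$. ∎

In higher-order models, several improving sets can compete for the same corrupted nodes. Call a connected set $S$ *positive* if $w(S)\ge1$. A *chain* is a sequence of positive sets such that

- consecutive sets touch, and
- each corrupted node lies in at most two of the sets, and if in two, then they are consecutive.

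**Proposition 4.** *Suppose that (H) holds and that the union of every chain has at most $K$ nodes. Then $\mathrm{LP}_k$ solves every $\kappa$-stable instance, of any order.*

*Proof.* Fix a feasible $\mathbb L$. We construct a random family of pairwise non-touching positive sets that contains each positive $S$ with probability $\mathbb LI_S$. By a *class* of a family of sets we mean a connected component under the touching relation.

*The recursion.* A *call* consists of a connected family $\mathcal K$ of positive sets, an event $\Omega\subseteq\{0,1\}^V$, and a positive set $P$, its *guide*. Let $N(\mathcal K)$ be the set of corrupted nodes covered by $\mathcal K$. We require that $B=P\cap N(\mathcal K)$ be nonempty. Initially, we make one call for each class of the family of all positive sets, with $\Omega=\{0,1\}^V$ and any member as guide.

The *outcome* at $z\in\Omega$ is the family $\mathcal R$ of members of $\mathcal K$ that meet $B$ and are components of $Z$. The outcomes partition $\Omega$ into events $\Omega_{\mathcal R}$. For each outcome, delete from $\mathcal K$ all sets that meet $B$ or touch a member of $\mathcal R$. At least one set is deleted.

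Each class $\mathcal K'$ of the remaining family gives a new call, with event $\Omega_{\mathcal R}$. Since $\mathcal K$ is connected, some deleted set $Q$ touches a member of $\mathcal K'$. The new guide is $Q$ if $Q$ meets $N(\mathcal K')$. Otherwise it is a member of $\mathcal K'$ touching $Q$.

*The events are local.* Consider a path of calls $(\mathcal K_t,P_t)$ starting at an initial call. Let $Q_t$ be the deleted set used to pass to call $t+1$, and put $N_t=N(\mathcal K_t)$. If $Q_t$ does not touch $P_t$, then it touches a member $S_t$ of the outcome, and $S_t$ meets $P_t$. Form the list
$$P_1,\ S_1,\ Q_1,\ P_2,\ S_2,\ Q_2,\ \dots,$$
omitting $S_t$ when $Q_t$ touches $P_t$, and using a single entry when $P_{t+1}=Q_t$. Consecutive entries touch.

Let $v$ be a corrupted node in some entry, and let $t$ be the last index with $v\in N_t$. Entries after $Q_t$ belong to $\mathcal K_{t+1}$, so they avoid $v$. For every $r$, the sets $P_r$ and $S_r$ avoid $N_{r+1}$, and so does $Q_r$ unless $Q_r=P_{r+1}$. Hence entries before $P_t$ also avoid $v$. Thus $v$ can lie only in $P_t$, $S_t$ and $Q_t$. When $S_t$ is listed, $P_t\cap Q_t=\emptyset$. The list is therefore a chain.

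Its union $W$ is connected and has at most $K$ nodes. The events $\Omega_{\mathcal R}$ of the last call are determined by the $I_S$ with $S$ meeting $W$. By Lemma 3 with $A=W$, their indicators are local.

*Sampling.* Run the recursion, choosing the outcome $\mathcal R$ with probability $\mathbb L\mathbf 1_{\Omega_{\mathcal R}}/\mathbb L\mathbf 1_\Omega$, and collect the members of the chosen outcomes. The collected sets do not touch one another. A given call is reached and has outcome $\mathcal R$ with probability $\mathbb L\mathbf 1_{\Omega_{\mathcal R}}$.

On $\Omega_{\mathcal R}$, a deleted set is a component of $Z$ only if it belongs to $\mathcal R$. Following the calls whose family contains $S$, we find that $I_S=\sum\mathbf 1_{\Omega_{\mathcal R}}$, summed over all calls and outcomes with $S\in\mathcal R$. Hence $S$ is collected with probability $\mathbb LI_S$.

*Sharpness.* Let $\mathbf Z$ be the union of the collected sets. A heavy set that is not positive has $F(S)\le0$. So (5) gives $\mathbb LF\le\mathbb EF(\mathbf Z)\le\max F$.

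Suppose that $\mathbb L$ is optimal and that $Z^*$ is the unique maximizer. Then all $\mathbb LJ_v$ vanish and $\mathbf Z=Z^*$ almost surely. Suppose that some heavy $S$ that is not positive has $\mathbb LI_S>0$. Then $F(S)=0$. The set $S$ cannot touch a component $S'$ of $Z^*$, because $\mathbb LI_{S'}=1$ and $1-I_S-I_{S'}$ would be local and nonnegative. So $Z^*\cup S$ is a second maximizer, a contradiction. Proposition 1 now gives $\mathbb Lz_v=\mathbf 1[v\in Z^*]$. ∎

## 3 Noise thresholds

Throughout this section, $\Delta$, $\kappa$ and $p$ are fixed and $n\to\infty$.

### 3.1 The threshold for heavy sets

Consider the complete $b$-ary tree with $h$ levels, where $b=\Delta-1$. Let $M_h$ be the largest $w_j$-weight of a subtree containing the root, or zero if that is larger. This is the outgoing flux in the parking model. For $b=2$, the critical value in the next lemma is due to [1]. We give a short proof for all $b$, using a generating-function device similar to that of [7].

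**Lemma 4.** *If $p=p_j(\Delta)$, then $\sup_h\mathbb Et^{M_h}<\infty$ for some $t>1$. If $p>p_j(\Delta)$, then $\mathbb EM_h=\Omega(b^h)$.*

*Proof.* We have $M_{h+1}=(\xi+\sum_{i=1}^bM_h^{(i)})_+$, where $\xi$ is the weight of the root and the summands are independent. Put $g_h(t)=\mathbb Et^{M_h}$ and $\psi(t)=1-p+pt^{j+1}$. Then
$$t\,g_{h+1}=\psi\,g_h^b+(t-1)(1-p)\,g_h(0)^b.\tag{6}$$
Let $\Phi_h=t(t-1)g_h'-g_h$. Differentiating (6) and eliminating $g_h(0)$ gives
$$t\,\Phi_{h+1}=b\psi g_h^{b-1}\Phi_h+g_h^b\Lambda,\qquad\Lambda(t)=pt^{j+1}(jt+b-j-1)-(1-p)(t-b).\tag{7}$$

If $p=p_j$, then $\Lambda(t)=0$ at the maximizer $t>b\ge2$ in (1). Since $\Phi_0=-1$, induction gives
$$\Phi_h(t)=\mathbb E\big[((t-1)M_h-1)\,t^{M_h}\big]\le0 .$$
Hence $g_h(t)\le1+1/(t-2)$.

If $p>p_j$, then $\Lambda>0$ on $[1,\infty)$. Suppose that $\mathbb EM_h$ is bounded, and let $M=\lim M_h$, with generating function $g$. Joining optimal subtrees at depth $r$ to the root shows that $\mathbb EM\ge b^r\,\mathbb E(M-r)_+$. So $g$ has radius of convergence $R\ge b$. On $[1,R)$, equations (6) and (7) give
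$$\psi g^{b-1}\le t,\qquad(t-b\psi g^{b-1})\,\Phi=g^b\Lambda>0,$$
where $\Phi=t(t-1)g'-g$.

The first relation shows that $R$ and $g(R)$ are finite. The second, together with $\Phi(1)=-1$, shows that $\Phi<0$ throughout, so $g'(R)$ is finite. The second relation therefore holds at $R$, and $R-b\psi(R)g(R)^{b-1}\ne0$. By the implicit function theorem applied to the limit of (6), $g$ extends analytically past $R$. This contradicts Pringsheim's theorem.

Thus $\mathbb EM_h>1/(b-1)$ for some $h$. The claim follows by iterating $\mathbb EM_{h+1}\ge b\,\mathbb EM_h-1$. ∎

We next show that the tree is the worst graph, by a one-variable-at-a-time comparison of the kind used in [17].

**Lemma 5.** *If $p<p_j(\Delta)$, there are $\epsilon\in(0,1]$ and $K=O(\log n)$ such that, with probability $1-O(1/n)$, every connected $T$ satisfies $w_j(T)\le\epsilon(K-|T|)$.*

*Proof.* First use noise level $p_j$. Fix $v$, and consider the tree of self-avoiding walks from $v$, giving each walk the weight of its endpoint. Every connected $T\ni v$ corresponds to a rooted subtree whose walks have distinct endpoints. Consider the maximum weight of such a subtree.

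For one node $u$ at a time, replace the common weight $\xi$ of the walks ending at $u$ by independent copies $\xi_i$. Given all other weights, the maximum changes from $\max(a_0,\max_i(a_i+\xi))$ to $\max(a_0,\max_i(a_i+\xi_i))$. The second quantity is stochastically at least the first, as we see by keeping only an index $i$ with largest $a_i$. Lemma 4 now gives a constant $c_0$ with
$$\mathbb E\max_{T\ni v}t^{w_j(T)}\le c_0 .$$

Noise of level $p_j$ is obtained from noise of level $p$ by corrupting each remaining node with some probability $\eta>0$. Given $N$, this multiplies the expectation of $t^{w_j(T)}$ by $(1+\eta(t^{j+1}-1))^{|T\setminus N|}$. This factor is at least $t^{\delta|T\setminus N|}$ for some $\delta\in(0,1]$. By Markov's inequality and a union bound over $v$, with probability at least $1-c_0/n$,
$$w_j(T)+\delta|T\setminus N|\le2\log_tn\quad\text{for every connected }T .$$
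Substituting $|T\setminus N|=(j|T|-w_j(T))/(j+1)$ proves the claim with $\epsilon=\delta j/(j+1-\delta)$. ∎

**Theorem 1.** *Let $p<p_\kappa(\Delta)$. There is $k=O(\log n)$ such that, for every graph $G$ of maximum degree at most $\Delta$, the following hold with probability $1-O(1/n)$ for all $\kappa$-stable instances on $G$.*

1. *Every MAP labeling differs from $x^*$ on components of at most $k$ nodes.*
2. *If $x^*$ is the unique MAP labeling, then $\mathrm{LP}_k$ returns it. This holds in particular if all other feasible labelings are at distance more than $k$ from $x^*$.*
3. *If the model is of first order, then $\mathrm{LP}_k$ solves the instance.*

*Proof.* Lemma 5 with $j=\kappa$ gives (H). Apply Propositions 2 and 3. ∎

### 3.2 The threshold for chains

The union $W$ of a chain satisfies $|W\setminus N|\le2\kappa|W\cap N|$. Lemma 5 therefore bounds its size when $p<p_{2\kappa}(\Delta)$. To obtain the optimal constant, we show that a large chain must consist mostly of corrupted clusters and long paths.

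**Lemma 6.** *For every $\kappa$ and $\delta\in(0,1)$ there is $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$ and $p\le(1-\delta)/(e\Delta^{2\kappa+1})$, then with probability $1-O(1/n)$ the union of every chain has $O(\log n)$ nodes.*

*Proof.* Fix a small $\eta>0$, depending only on $\kappa$ and $\delta$. The expected number of connected sets $T$ with $j$ nodes and $|T\setminus N|<(2\kappa-\eta)|T\cap N|$ is at most $n(2e\Delta)^jp^{j/(2\kappa+1-\eta)}$. For large $\Delta$, this is at most $n2^{-j}$. So we may assume that no such set has more than $2\log_2n$ nodes.

Let $A_1,\dots,A_m$ be a chain with union $W$, and suppose that $s=|W\cap N|\ge(4\kappa/\eta)\log_2n$. Then
$$w_{2\kappa}(T)\le\eta s\quad\text{for every connected }T\subseteq W.\tag{8}$$
Below, constants in $O(\eta s)$ do not depend on $\Delta$.

*Structure of $W$.* Call a corrupted node *shared* if it lies in two of the sets. Let $u$ be the number of unshared corrupted nodes in $W$, and let $a=\sum_i|A_i\setminus N|$. Positivity gives $a\le\kappa(2s-u)-m$. Applying (8) to $W$, we obtain
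$$\kappa u+m+(a-|W\setminus N|)\le\eta s.\tag{9}$$
In particular $u<s$, so $m\ge2$.

For $1<i<m$, let $\pi_i$ be a shortest path in $A_i$ from a node touching $A_{i-1}$ to a node touching $A_{i+1}$. Let $\pi_1=\pi_m=\emptyset$. The odd-indexed sets together with the even-indexed paths form a connected set that contains all shared nodes. The same holds with the parities reversed. Adding (8) for these two sets gives
$$a+\sum_i|\pi_i\setminus N|\ge4\kappa(s-u)-2\eta s .$$
Since $a\le2\kappa s$, this and (9) imply $a-\sum_i|\pi_i\setminus N|=O(\eta s)$.

Let $B_i$ be the interior of $\pi_i$, and let $d_i$ count the nodes of $A_i\setminus B_i$ other than shared nodes. The preceding bounds give $\sum_id_i=O(\eta s)$. By minimality of $\pi_i$, the set $B_i$ touches neither $A_{i-1}$ nor $A_{i+1}$. If $B_i\ne\emptyset$, then each component of $A_i\setminus B_i$ has a node adjacent to $B_i$, and this node is not shared. In all cases, $A_i\setminus B_i$ has at most $d_i+1$ components.

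It follows that $R=\bigcup_i(A_i\setminus B_i)$ has $O(\eta s)$ components and differs from $W\cap N$ in $O(\eta s)$ nodes. Delete from each $B_i$ the nodes lying in $R$ or in an earlier $B_{i'}$. Each deletion removes a repeated occurrence of an uncorrupted node, so by (9) there are at most $\eta s$ deletions. We have thus partitioned $W$ into $r=O(\eta s)$ parts, each of which is a component of $R$ or a path.

*Counting.* Let $h=|W|\le(2\kappa+1)s$. List $W$ part by part, as follows. Start with any part, scan the listed nodes in order, and append each unlisted part adjacent to the current node. Record the sizes and types of the parts, the positions in the list at which they attach, the entry position in each path, and the positions of $R\,\triangle\,(W\cap N)$.

The attachment positions are nondecreasing. For given $h$ and $r$, the number of records is therefore at most
$$2^r\binom hr^2\binom{h+r}r\sum_{i\le O(\eta s)}\binom hi .$$
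For large $s$, the total number of records is at most $e^{\zeta s}$, where $\zeta\to0$ as $\eta\to0$.

Given the record, the entry node of each part after the first has at most $\Delta$ choices. A part with $j$ nodes then has at most $\Delta^{j-1}$ choices if it is a path, and at most $(e\Delta)^{j-1}$ otherwise. This gives at most $n\Delta^he^{|R|}$ sets. The $s$ specified nodes are all corrupted with probability $p^s$. Hence the probability that such a set $W$ exists is at most
$$n\,(ep\Delta^{2\kappa+1})^s\,e^{(\zeta+O(\eta))s}\le n\,(1-\delta/2)^s,$$
provided $\eta$ is small enough. Sum over $s\ge c\log n$ for a large constant $c$. ∎

**Theorem 2.** *Suppose that $p<p_{2\kappa}(\Delta)$, or that $p\le(1-\delta)/(e\Delta^{2\kappa+1})$ and $\Delta$ is sufficiently large in terms of $\kappa$ and $\delta>0$. There is $k=O(\log n)$ such that, for every graph $G$ of maximum degree at most $\Delta$, with probability $1-O(1/n)$, $\mathrm{LP}_k$ solves all $\kappa$-stable instances on $G$.*

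*Proof.* In the first case, Lemma 5 with $j=2\kappa$ bounds all chains. It also implies (H), since $w\le w_{2\kappa}$. In the second case, $p<p_\kappa(\Delta)$ for large $\Delta$, so Lemma 5 gives (H), while Lemma 6 bounds all chains. Apply Proposition 4. ∎

### 3.3 Matching lower bounds

We say that a class of graphs is *hard at noise level $p$* if both of the following hold.

- **(A)** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has the following guarantee: for each graph in the class, with probability at least $2/3$ over $N$, it computes the optimal value of every $\kappa$-stable instance on that graph.
- **(B)** For some sequence of graphs in the class, with probability $1-o(1)$, every LP relaxation that is sharp for all $\kappa$-stable instances with positive potentials has $2^{n^{\Omega(1)}}$ inequalities.

In (B), a relaxation optimizes the linearized objective over any polyhedron whose projection contains the multilinear polytope of the cliques. The polyhedron may depend on $G$ and $N$. We take $p$ to be rational.

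We use two facts about graphs $H$ of maximum degree three. Computing their stability number is NP-hard [10]. Also, for infinitely many $m$, there is such a graph on $m$ nodes whose stable set polytope has extension complexity $2^{\Omega(m^{1/4})}$ [3].

Say that $(G,N)$ *encodes* $H$ if there are a function $F_0$ and nodes $r_i$, $i\in V(H)$, with the following properties. For every $c\in[0,1]^{V(H)}$, the function $F_c=F_0+\sum_ic_iz_{r_i}$ has the form (3) and
$$\max F_c=\max F_0+\max\{c(I):I\text{ stable in }H\}.\tag{10}$$
Moreover, every stable set of $H$ equals $\{i:r_i\in Z\}$ for some maximizer $Z$ of $F_0$.

**Lemma 7.** *Suppose that, from each $H$ of maximum degree three, we can construct in randomized polynomial time a graph $G$ in a given class. Suppose that with probability $1-o(1)$ the pair $(G,N)$ encodes $H$, and that the encoding can be found in polynomial time. Then the class is hard.*

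*Proof.* By Lemma 1, each $F_c$ comes from a $\kappa$-stable instance with positive potentials. The values for $c=0$ and $c=\mathbf 1$ determine the stability number of $H$, which proves (A).

For (B), take the face of the relaxation on which $F_0$ is maximized, add the inequalities $z_{r_i}\ge0$, and project onto these coordinates. The projection contains all stable sets. By sharpness and (10), it satisfies every valid inequality of the stable set polytope with nonnegative coefficients. That polytope is down-closed, so it equals the projection. Now apply [3]. ∎

In both constructions below, $x^*=0$. A constraint satisfied by the zero labeling can be imposed either by a zero potential or by a penalty of $\kappa n+1$.

**Theorem 3.** *If $p>p_\kappa(\Delta)$, then the graphs of first-order models of maximum degree at most $\Delta$ are hard at noise level $p$. Statement (A) holds even for potentials fixed before the noise is drawn, for which all other feasible labelings are at distance $n^{\Omega(1)}$ from $x^*$. In these instances, with probability $1-o(1)$, $x^*$ is not a MAP labeling.*

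*Proof.* Let $V(H)=\{1,\dots,m\}$. For each $i$, take a path $P_i$ with $m$ nodes. Join its first node to the root $r_i$ of a complete $b$-ary tree with $h$ levels, where $b^h=\Theta(m^4)$. For each edge $ij$ of $H$, join node $j$ of $P_i$ to node $i$ of $P_j$. The resulting graph is triangle-free and has maximum degree at most $\Delta$.

Require $z$ to be constant on $P_i\cup\{r_i\}$, and require $z_{\rm child}\le z_{\rm parent}$ in each tree. Forbid two ones on the edges between paths. The set of $i$ with $z_{r_i}=1$ is then an arbitrary stable set of $H$. Every nonzero feasible labeling has at least $m$ ones.

The best gain $Y_i$ from selecting $i$ differs from a copy of $M_h$ by $O(m)$. By Lemma 4, $\mathbb EM_h=\Omega(m^4)$. Changing one noise bit changes $M_h$ by at most $\kappa+1$, so its variance is $O(m^4)$ by the Efron–Stein inequality. By Chebyshev's inequality, with probability $1-O(1/m)$ all $Y_i$ exceed one and are within a factor $1+1/(3m)$ of each other.

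On this event, $x^*$ is not optimal, and the integer part of $\max F/\min_iY_i$ is the stability number of $H$. The $Y_i$ can be computed by dynamic programming. This proves the assertions about fixed potentials. Adding the penalties $Y_iz_{r_i}$ gives a function $F_0$ that encodes $H$, so Lemma 7 applies. ∎

The next construction uses triangles to offer one corrupted cluster to two alternative sets.

**Theorem 4.** *Let $\delta>0$, and let $\Delta$ be sufficiently large in terms of $\kappa$ and $\delta$. If $p\ge(1+\delta)/(e\Delta^{2\kappa+1})$, then the graphs of second-order models of maximum degree at most $\Delta$ are hard at noise level $p$.*

*Proof.* Let $H$ have $m$ nodes. We use a parameter $s=\Theta(\log m)$ and put $q=(\Delta-4)^{2\kappa s}$.

*Stations.* A *station* is a triangle with a center, a left node and a right node. Its center is joined to the root of a complete $b$-ary tree with $s$ levels. The station is *good* if the tree has a connected set of $s$ corrupted nodes containing its root. One such set, together with the center, is its *core*. A core has weight at least $\kappa s-1$.

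The probability $\rho_s$ of being good increases with $p$. Put $p_0=(1+\delta)/(e\Delta^{2\kappa+1})$. Summing over the possible corrupted components of the root gives
$$\rho_s\ge\frac1{(b-1)s+1}\binom{bs}s\,p_0^s(1-p_0)^{(b-1)s+1}.$$
Hence
$$\liminf_{s\to\infty}(q\rho_s)^{1/s}\ge(\Delta-4)^{2\kappa}\frac{b^b}{(b-1)^{b-1}}\,p_0(1-p_0)^{b-1}.$$
The right side tends to $1+\delta$ as $\Delta\to\infty$. For large $\Delta$, we can therefore choose $s=\Theta(\log m)$ with $q\rho_s\ge m$. Also choose an even $L=\Theta(\log m)$ with $2^Lp^{6\kappa s}\ge m$.

*Switches.* For fixed $d\ge3$, a random $d$-regular graph on $\nu$ nodes has diameter $(1+o(1))\log_{d-1}\nu$ with high probability [5]. By a first-moment count, it also has no clique of size four. For large $m$ we can thus sample a $(\Delta-2)$-regular graph on $2q$ nodes that has no such clique and has diameter at most $2\kappa s-6$. A *switch* is a copy of this graph.

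*The graph.* Orient the edges of $H$. For each edge, each *stage* $t\in\{0,\dots,L\}$, and each *address* in $\{0,1\}^L$, create a pool of $q$ stations. For each edge, each $t\ge1$, and each pair of addresses differing only in bit $t$, create a switch. Join it by a perfect matching to the right nodes of the two corresponding pools of stage $t-1$. Join it by another perfect matching to the left nodes of the two corresponding pools of stage $t$.

For each node $i$ of $H$ and each address, create a path of $6\kappa s$ nodes, called a *terminal*. For each edge at $i$, join a separate node of this terminal to one node of a new switch. Match $q$ nodes of that switch to a pool with the same edge and address. Use the left nodes of stage $0$ if the edge leaves $i$, and the right nodes of stage $L$ otherwise.

The graph has polynomial size and maximum degree at most $\Delta$. Its largest cliques are triangles.

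*The potentials.* With probability $1-\mathrm{poly}(m)e^{-m}$, every pool has a good station and every $i$ has a fully corrupted terminal, say at address $a_i$. For an edge from $i$ to $j$, choose a good station at each stage $t$. Take it from the pool whose address has its first $t$ bits from $a_j$ and its remaining bits from $a_i$.

Connect the right node of each chosen station to the left node of the next by a shortest path through their switch. This *link* has at most $2\kappa s-3$ nodes. Likewise, connect the chosen terminal of $i$ to the appropriate side node of the nearest chosen station on each incident edge. Call the union of this terminal and these paths the *hub* of $i$, and let $r_i$ be one of its nodes.

Require $z$ to be constant on every link, hub and chosen core, and zero elsewhere. On the triangle of each chosen station, require
$$z_{\rm center}=z_{\rm left}+z_{\rm right}.$$
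The feasible labelings then correspond to the stable sets of the graph obtained from $H$ by inserting $L$ nodes into each edge. Hubs correspond to the original nodes and links to the inserted ones.

Selecting a link or hub gains its own weight plus the weights of its adjacent cores. For a link, this is at least $2(\kappa s-1)-(2\kappa s-3)=1$. For a hub, it is at least $6\kappa s-3(2\kappa s-4)\ge1$. Add nonnegative unary penalties so that each link gains exactly $1$ and the hub of $i$ gains $c_i$.

Each edge of $H$ admits $L/2$ selected links if at most one of its hubs is selected, and $L/2-1$ if both are. Since $c_i\le1$, selecting both never helps. So (10) holds, and every stable set of $H$ extends to a maximizer of $F_0$. Lemma 7 completes the proof. ∎

## 4 First application: image restoration

In the image model of [14], the maximal cliques are the $2\times2$ patches, so $\Delta=8$. A patch is constant, a corner (one minority pixel), straight, or diagonal. Up to an additive constant, the synthetic experiments of that paper charge these four types $0$, $10$, $20$ and $30$, and use $\alpha=25$. We verify stability for a class of images with boundaries and corners.

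**Proposition 5.** *Use these parameters. Suppose that $x^*$ is constant on the blocks of a square grid of block side at least four and has no diagonal patch. Then the instance is $9$-stable. Consequently, for $p<p_{18}(8)$, an LP of polynomial size solves it with probability $1-O(1/n)$.*

*Proof.* Here $\alpha_0=20$. Let $E_C$ be the charge of patch $C$. It suffices to find numbers $\lambda_{Cv}$ such that
$$E_C(x_C)-E_C(x_C^*)+\sum_{v\in C}\lambda_{Cv}z_v\ge0,\qquad\sum_{C\ni v}\lambda_{Cv}\le20 .$$

On a straight patch, put $10$ on every pixel. On a corner patch, put $10$ on the minority pixel and on the pixel diagonally opposite. That minority pixel also lies in one patch contained in its own block. On this constant patch, put $-10$ on it and $10$ on the pixel diagonally opposite. Set all other values to zero.

The first inequality holds in each of the three cases:

- One flip lowers the charge of a straight patch by $10$, and any number of flips lowers it by at most $20$.
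- A corner patch becomes constant only if one of its two marked pixels is flipped.
- If the pixel marked $-10$ is flipped and the opposite one is not, the patch has charge at least $10$.

For the second inequality, a minority pixel receives $10+20-10=20$. Every other pixel receives at most two contributions of $10$. The final assertion follows from Theorem 2. ∎

This noise level is independent of the image size, but it is far below the levels used in the experiments of [14].

## 5 Second application: decoding error-correcting codes

Consider a binary code defined by constraints on at most $\beta$ bits each, with every bit in at most $\gamma$ constraints. The constraints need not be linear. Put $\Delta=\max\{3,\gamma(\beta-1)\}$.

**Proposition 6.** *For every family of such codes with minimum distance $\omega(\log n)$, and every $p<p_1(\Delta)$, an LP of polynomial size returns the transmitted codeword with probability $1-O(1/n)$.*

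*Proof.* Join two bits when they share a constraint. Let $\phi_C$ indicate that all constraints contained in $C$ are satisfied. Every codeword maximizes every potential, so the instance is $1$-stable. Apply Theorem 1. ∎

No girth or expansion is required. By Theorem 3, $p_1(\Delta)$ cannot be increased for general constraints on graphs of maximum degree $\Delta$, even if the LP is replaced by maximum-likelihood decoding. This statement measures the distance from the transmitted word, which is all that the proof above uses. We do not claim that the constant is optimal for linear codes.
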